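\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}

\begin{document}

\title{Mean-field backward stochastic differential equations with jumps: a short proof of existence and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the existence and uniqueness theorem of Agram, Hu and \O ksendal for the mean-field backward stochastic differential equation (mean-field bsde)
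\begin{align*}
dY(t)={}&-f(t,Y(t),Z(t),K(t,\cdot),\E[\varphi(t,Y(t),Z(t),K(t,\cdot))])\,dt\\
&+Z(t)\,dB(t)+{\textstyle\int_{\R_0}}K(t,\zeta)\tilde N(dt,d\zeta),\qquad Y(T)=\xi,
\end{align*}
with Lipschitz $f$ and $\varphi$, square integrable data and any finite horizon, in the filtration generated by $B$ and $N$. After martingale representation, the contraction estimate reduces to Pythagoras' theorem and a geometric series. It needs no It\^o formula, no weighted a priori estimate and no pasting of local solutions. We also give a corrected closed formula for linear equations with bounded deterministic coefficients. Finally, we give a direct proof of the comparison theorem for ordered drivers whose mean-field term is $\E[Y(t)]$, under the usual monotonicity conditions in the mean and in the jumps.
\end{abstract}

\maketitle

\section{Introduction}

When the coefficients of a controlled stochastic system depend on the law of its state, the adjoint equation of the maximum principle is a backward equation that contains expectations of its own solution; see Carmona and Delarue \cite{CD}. Similar equations arise in finance if the recursive utility of Duffie and Epstein \cite{DE} is allowed to depend on its mean. In both cases one first has to know that the equation has exactly one solution.

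Linear bsde's go back to Bismut \cite{Bi}, and Lipschitz ones to Pardoux and Peng \cite{PP}. Tang and Li \cite{TL} added Poisson jumps. Comparison theorems with jumps are due to Barles \textit{et al} \cite{BBP}, Royer \cite{R} and Quenez and Sulem \cite{QS}. The Brownian mean-field case was treated by Buckdahn \textit{et al} \cite{BLP}. Agram, Hu and \O ksendal \cite{AHO} considered the equation
\begin{equation}\label{e.intro}
\begin{cases}
dY(t)=-f(t,Y(t),Z(t),K(t,\cdot),\E[\varphi(t,Y(t),Z(t),K(t,\cdot))])\,dt\\
\qquad\qquad+Z(t)\,dB(t)+\int_{\R_0}K(t,\zeta)\tilde N(dt,d\zeta),\quad t\in[0,T],\\
Y(T)=\xi.
\end{cases}
\end{equation}
Their main result \cite[Theorem 3.3]{AHO} is that it has a unique solution for Lipschitz coefficients and square integrable data. This also follows from the work of Cheridito and Nam \cite[Corollary 3.9]{CN}.

We know of three ways to prove such a theorem.
\begin{itemize}
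\item El Karoui \textit{et al} \cite{EPQ} apply It\^o's formula to $e^{\beta t}|Y(t)-Y'(t)|^2$, and \cite{AHO} does the same. This requires the It\^o formula with jumps, a check that the resulting local martingales have mean zero, and the absorption of a cross term.
\item Liang \textit{et al} \cite{LLQ} and Cheridito and Nam \cite[Proposition 3.7]{CN} obtain a contraction on a short interval. They then solve a chain of equations backwards in time and paste the solutions together.
\item El Karoui and Huang \cite{EH} replace It\^o's formula by the orthogonality of martingale increments, from which they derive a priori estimates with exponential weights. This method is developed in \cite{PPS,PR} and, for mean-field equations, in \cite{PST}.
\end{itemize}

Our proof keeps only the first, elementary step of the third method, which is the unweighted identity \eqref{e.pyth}. We cut $[0,T]$ into equal cells and measure a driver by the largest of its $L^2$ norms on the cells, the $j$-th being multiplied by $2^j$. In this norm all later cells together contribute no more than the bound for the current one. The estimate for a single cell is therefore already a contraction estimate on $[0,T]$.

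The ingredients have predecessors. Using the drift as the unknown is the idea of \cite{LLQ}. The estimate on one cell is essentially the one in \cite[Proposition 3.7]{CN}, which is the closest earlier proof. Changing the norm to obtain a global contraction is the device of Bielecki \cite{Bie}. Our contribution is to combine them so that both the weighted estimates and the pasting disappear; we have not seen this argument elsewhere.

The paper has three aims.
\begin{itemize}
\item[(1)] To prove existence and uniqueness for \eqref{e.intro} in this way, with $f$ and $\varphi$ Lipschitz and the data square integrable (Theorem \ref{t.main}).
\item[(2)] To solve the linear equation with bounded deterministic coefficients without Malliavin calculus (Theorem \ref{t.lin}). Our formula corrects the one in \cite{AHO}; see Remark \ref{r.lin}.
\item[(3)] To prove the comparison theorem of \cite{AHO} without Picard iteration (Theorem \ref{t.comp}). We state explicitly the bound $\eta\ge-1$ on the jump coefficient, which is needed but is left implicit there.
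\end{itemize}
The proof of (1) is independent of the other two, which do use It\^o's product rule. We do not discuss the utility optimization problem of \cite{AHO}.

\section{Martingale representation}

Fix $0<T<\infty$ and put $\R_0=\R\setminus\{0\}$. On a complete probability space, let $B$ be a Brownian motion and $N$ an independent Poisson random measure on $[0,T]\times\R_0$ with L\'evy measure $\nu$. Set $\tilde N(dt,d\zeta)=N(dt,d\zeta)-\nu(d\zeta)dt$. The filtration $(\F_t)$ is the augmented one generated by $B$ and $N$, and $\E^{\F_t}$ is the conditional expectation given $\F_t$.

We write $L^2_\nu=L^2(\R_0,\nu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|_\nu$. For a random variable $X$ with values in a Hilbert space, $\|X\|=(\E|X|^2)^{1/2}$.

For predictable $Z(s)$ and $K(s)=K(s,\cdot)$ with $\int_0^T(\|Z(s)\|^2+\|K(s)\|^2)\,ds<\infty$, put
\[
\M_t(Z,K)=\int_t^TZ(s)\,dB(s)+\int_t^T\!\!\int_{\R_0}K(s,\zeta)\tilde N(ds,d\zeta).
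\]
Apart from Doob's $L^2$ inequality, the main theorem uses only the following two classical facts from stochastic analysis; see Applebaum \cite[Chapters 4 and 5]{Ap} and Tang and Li \cite{TL}.
\begin{itemize}
\item[(i)] (Isometry) For every $t$, we have $\E^{\F_t}[\M_t(Z,K)]=0$ and
\[
\|\M_t(Z,K)\|^2=\int_t^T(\|Z(s)\|^2+\|K(s)\|^2)\,ds.
\]
\item[(ii)] (Representation) Every $G\in L^2(\Omega,\F_T)$ equals $\E[G]+\M_0(Z,K)$ for some such pair $(Z,K)$.
\end{itemize}
Fact (ii) is the existence statement for $f=0$, and all three methods above start from it as well.

\section{Mean-field BSDE's}

\subsection{Existence and uniqueness of the solution}

We work with the following spaces.
\begin{itemize}
\item $S^2$: real adapted c\`adl\`ag processes $Y$ with $\E[\sup_t|Y(t)|^2]<\infty$.
\item $L^2$ and $H^2_\nu$: predictable processes $X$, with values in $\R$ and in $L^2_\nu$ respectively, such that $\int_0^T\|X(t)\|^2dt<\infty$.
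\item $\G$: the Hilbert space of real progressively measurable processes $g$ with $\int_0^T\|g(t)\|^2dt<\infty$.
\item $H=\R^2\times L^2_\nu$, with points $\theta=(y,z,k)$ and norm $|\theta|^2=y^2+z^2+|k|_\nu^2$.
\end{itemize}
Elements of $S^2$ are identified when they are indistinguishable, and the other processes when they agree $dt\otimes d\mathbb P$-a.e.

Let $\xi\in L^2(\Omega,\F_T)$. Let $f:\Omega\times[0,T]\times H\times\R^d\to\R$ be progressively measurable, and let $\varphi:\Omega\times[0,T]\times H\to\R^d$ be measurable. For a square integrable $H$-valued random variable $\Theta$, write
\[
F(t,\Theta)=f(t,\Theta,\E[\varphi(t,\Theta)]).
\]

\begin{definition}
A \emph{solution} of \eqref{e.intro} is a triplet $\Theta=(Y,Z,K)\in S^2\times L^2\times H^2_\nu$ such that, almost surely, $\int_0^T|F(s,\Theta(s))|\,ds<\infty$ and
\begin{equation}\label{e.bsde}
Y(t)+\M_t(Z,K)=\xi+\int_t^TF(s,\Theta(s))\,ds,\qquad t\in[0,T].
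\end{equation}
\end{definition}

Since $Y$ has only countably many jumps, it makes no difference whether $Y(s)$ or $Y(s-)$ appears in the integral.

\begin{assumption}\label{a.main}
There is a constant $C>0$ such that the following hold, the Lipschitz bounds being valid almost surely for all values of the arguments.
\begin{itemize}
\item[(a)] $f(\cdot,0,0)\in\G$.
\item[(b)] $|f(t,\theta,\mu)-f(t,\theta',\mu')|\le C(|\theta-\theta'|+|\mu-\mu'|)$.
\item[(c)] $|\varphi(t,\theta)-\varphi(t,\theta')|\le C|\theta-\theta'|$ and $\int_0^T(\E|\varphi(t,0)|)^2dt<\infty$.
\end{itemize}
\end{assumption}

Conditions (a) and (b) are those of \cite{AHO}. There $\varphi$ is required to be $C^1$ with bounded derivatives, which implies our Lipschitz bound. The integrability in (c) is automatic when $\varphi$ is a function of $(y,z,k)$ alone, as it is written in the equation of \cite{AHO}. If $\varphi$ depends on $(\omega,t)$, some such condition is needed, as $f=\mu$, $\varphi=1/t$ shows.

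Assumption \ref{a.main} gives $F(\cdot,0)\in\G$ and, with $L=C+C^2$,
\begin{equation}\label{e.lip}
\|F(t,\Theta)-F(t,\Theta')\|\le L\|\Theta-\Theta'\|\qquad\text{for a.e. }t.
\end{equation}
For $\Theta\in S^2\times L^2\times H^2_\nu$, the function $t\mapsto\E[\varphi(t,\Theta(t))]$ is measurable by Fubini's theorem. Thus $F(\cdot,\Theta(\cdot))$ is progressively measurable, and it belongs to $\G$ by \eqref{e.lip}.

\begin{theorem}\label{t.main}
If Assumption \ref{a.main} holds, then \eqref{e.intro} has exactly one solution for every $\xi\in L^2(\Omega,\F_T)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the driver as the unknown.} Given $g\in\G$, let $(Z,K)$ represent $G=\xi+\int_0^Tg(s)\,ds$ as in (ii), and put $Y(t)=\E^{\F_t}[G]-\int_0^tg(s)\,ds$. Then $Y\in S^2$ by Doob's inequality. Since $\E^{\F_t}[G]=G-\M_t(Z,K)$,
\begin{equation}\label{e.g}
Y(t)+\M_t(Z,K)=\xi+\int_t^Tg(s)\,ds,\qquad t\in[0,T].
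\end{equation}
Take any two triplets in $S^2\times L^2\times H^2_\nu$ that satisfy \eqref{e.g}, with drivers $g$ and $g'$, and mark differences by a tilde. By (i), the $\F_t$-measurable variable $\wt Y(t)$ is orthogonal to $\M_t(\wt Z,\wt K)$. Pythagoras' theorem gives
\begin{equation}\label{e.pyth}
\|\wt Y(t)\|^2+\int_t^T\big(\|\wt Z(s)\|^2+\|\wt K(s)\|^2\big)\,ds=\Big\|\int_t^T\wt g(s)\,ds\Big\|^2 .
\end{equation}
In particular $g$ determines the triplet, which we call $\Theta^g$. Define $\Phi:\G\to\G$ by
\[
\Phi(g)(t)=F(t,\Theta^g(t)).
\]
If $\Phi(g)=g$, then $\Theta^g$ solves \eqref{e.bsde}. Conversely, a solution $\Theta$ equals $\Theta^g$ for $g=F(\cdot,\Theta(\cdot))$, and then $\Phi(g)=g$. It remains to show that $\Phi$ has exactly one fixed point.

\smallskip
\emph{Step 2: contraction.} Choose $n$ so large that $\delta=T/n$ satisfies $\kappa:=2L\sqrt{\delta(1+\delta)}<1$. For $0\le j<n$ let $I_j=[j\delta,(j+1)\delta]$, and put
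\[
\|X\|_j=\Big(\int_{I_j}\|X(s)\|^2ds\Big)^{1/2},\qquad \|g\|_*=\max_{0\le j<n}2^j\|g\|_j .
\]
The norm $\|\cdot\|_*$ is equivalent to the usual norm of $\G$, so it is complete. For $t\in I_j$, the Minkowski and Cauchy--Schwarz inequalities give
\[
\Big\|\int_t^T\wt g(s)\,ds\Big\|\le\sqrt\delta\,\sum_{i=j}^{n-1}\|\wt g\|_i\le\sqrt\delta\,\|\wt g\|_*\sum_{i\ge j}2^{-i}=2^{1-j}\sqrt\delta\,\|\wt g\|_*=:r_j .
\]
So both terms on the left of \eqref{e.pyth} are at most $r_j^2$ for $t\in I_j$. Integrating the first over $I_j$, and taking $t=j\delta$ in the second, we get $\|\Theta^g-\Theta^{g'}\|_j^2\le\delta r_j^2+r_j^2$. By \eqref{e.lip},
\[
2^j\|\Phi(g)-\Phi(g')\|_j\le2^jL\sqrt{1+\delta}\;r_j=\kappa\|g-g'\|_*\qquad\text{for every }j.
\]
Hence $\|\Phi(g)-\Phi(g')\|_*\le\kappa\|g-g'\|_*$, and Banach's fixed point theorem completes the proof.
\end{proof}

\subsection{Linear mean-field bsde}

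We now take the driver to be
\begin{equation}\label{e.lin}
\begin{split}
F(t,\Theta(t))={}&\alpha_1(t)Y(t)+\beta_1(t)Z(t)+\langle\eta_1(t),K(t)\rangle+\gamma(t)\\
&+\E\big[\alpha_2(t)Y(t)+\beta_2(t)Z(t)+\langle\eta_2(t),K(t)\rangle\big].
\end{split}
\end{equation}
Here $\gamma\in\G$, and $\alpha_i,\beta_i:[0,T]\to\R$ and $\eta_i:[0,T]\to L^2_\nu$ are bounded measurable deterministic functions. Theorem \ref{t.main} applies with $d=1$ and $\varphi(t,\theta)=\alpha_2(t)y+\beta_2(t)z+\langle\eta_2(t),k\rangle$.

We use the classical duality between linear forward and backward equations (compare \cite{EPQ,QS}), and include its proof. Let $(a,b,\eta)$ and $(p,q,r)$ be bounded predictable $H$-valued processes, and let $x\in\R$. The forward equation on $[t,T]$,
\begin{equation}\label{e.fwd}
dX=(aX+p)\,ds+(bX+q)\,dB+\int_{\R_0}\big(\eta(s,\zeta)X(s-)+r(s,\zeta)\big)\tilde N(ds,d\zeta),\qquad X(t)=x,
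\end{equation}
has a unique c\`adl\`ag solution, and $\E[\sup_s|X(s)|^2]<\infty$; see \cite[Chapter V]{Pr}. For $x=1$ and $(p,q,r)=0$ we denote the solution by $\Gamma(t,s)$. It equals $\exp(\int_t^sa(v)\,dv)$ times the Dol\'eans-Dade exponential of $\int_t^\cdot b\,dB+\int_t^\cdot\int_{\R_0}\eta\,d\tilde N$.

\begin{lemma}[Duality]\label{l.dual}
Let $h\in\G$, and let $(Y,Z,K)\in S^2\times L^2\times H^2_\nu$ satisfy \eqref{e.g} with $g=aY+bZ+\langle\eta,K\rangle+h$. If $X$ solves \eqref{e.fwd}, then
\[
xY(t)+\E^{\F_t}\Big[\int_t^T(pY+qZ+\langle r,K\rangle)\,ds\Big]=\E^{\F_t}\Big[X(T)\xi+\int_t^TXh\,ds\Big].
\]
\end{lemma}

\begin{proof}
By It\^o's product rule, the drift of $XY$ is
\[
-Xg+Y(aX+p)+Z(bX+q)+\langle K,\eta X+r\rangle=-Xh+pY+qZ+\langle r,K\rangle .
\]
Thus $XY+\int_t^\cdot(Xh-pY-qZ-\langle r,K\rangle)\,ds$ is a local martingale on $[t,T]$. Its supremum is integrable by the Cauchy--Schwarz inequality, so it is a martingale. Comparing its values at $t$ and $T$ gives the identity.
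\end{proof}

The mean-field term in \eqref{e.lin} is deterministic, and we show that it only shifts $Y$ by a deterministic function. Let $\Theta^0=(Y^0,Z^0,K^0)$ be the solution when this term is deleted. Put
\[
c(s)=\E[\varphi(s,\Theta^0(s))],\qquad w(t,s)=\exp\Big(\int_t^s(\alpha_1+\alpha_2)(v)\,dv\Big),\qquad u(t)=\int_t^Tw(t,s)c(s)\,ds.
\]
The full driver \eqref{e.lin} at $(Y^0+u,Z^0,K^0)$ exceeds the driver of $\Theta^0$ by $(\alpha_1+\alpha_2)u+c=-u'$, and $u(T)=0$. Hence $(Y^0+u,Z^0,K^0)$ is the solution of the full equation.

Now apply Lemma \ref{l.dual} to $\Theta^0$, with $(a,b,\eta)=(\alpha_1,\beta_1,\eta_1)$ and $h=\gamma$. The choice $X=\Gamma(t,\cdot)$ gives $Y^0(t)$. Next let $\Lambda(t,\cdot)$ be the solution of \eqref{e.fwd} with
\[
x=0,\qquad (p,q,r)(s)=w(t,s)\,(\alpha_2,\beta_2,\eta_2)(s).
\]
For this choice, the expectation of the left side in the lemma is $u(t)$. We have proved the following.

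\begin{theorem}[Closed formula]\label{t.lin}
Let $\xi\in L^2(\Omega,\F_T)$ and $\gamma\in\G$, and let $(\alpha_i,\beta_i,\eta_i)$, $i=1,2$, be bounded measurable deterministic $H$-valued functions. Then the solution of \eqref{e.bsde} with driver \eqref{e.lin} has $Z=Z^0$, $K=K^0$ and, almost surely for each $t$,
\[
Y(t)=\E^{\F_t}\Big[\xi\Gamma(t,T)+\int_t^T\Gamma(t,s)\gamma(s)\,ds\Big]+\E\Big[\xi\Lambda(t,T)+\int_t^T\Lambda(t,s)\gamma(s)\,ds\Big].
\]
The kernels $\Gamma$ and $\Lambda$ do not depend on $\xi$ or $\gamma$.
\end{theorem}

\begin{remark}\label{r.lin}
In \cite[Theorem 3.5]{AHO}, $Y$ is expressed through the means of $Y$, $Z$ and $K$, which are computed from a Volterra system \cite[(3.13)]{AHO}. In the version cited, that system is not correct. Take $\xi=1$, $\beta_1=\beta_2=1$ and all other data zero, so that the solution is $(1,0,0)$. The second row of the system reads $\E[Z(t)]=1+\int_t^T\E[Z(s)]\,ds$, which would give $\E[Z(t)]=e^{T-t}$. Theorem \ref{t.lin} should be used in its place.
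\end{remark}

\section{A comparison theorem for mean-field bsde's}

Here $d=1$ and $\varphi(t,\theta)=y$, so the only mean-field term is $\ov Y(t)=\E[Y(t)]$. For $i=1,2$, let $f_i$ satisfy Assumption \ref{a.main}(a),(b), and let $\xi_i\in L^2(\Omega,\F_T)$. By Theorem \ref{t.main} there is a unique solution $\Theta_i=(Y_i,Z_i,K_i)$ of
\[
Y_i(t)+\M_t(Z_i,K_i)=\xi_i+\int_t^Tf_i(s,\Theta_i(s),\ov Y_i(s))\,ds,\qquad t\in[0,T].
\]
We linearize as in \cite{EPQ,QS} and finish with Gronwall's lemma, as in \cite{BLP} and \cite[Lemma 4.1]{Hao}.

\begin{theorem}[Comparison]\label{t.comp}
Suppose that $\xi_1\ge\xi_2$ a.s.\ and that, almost surely,
\begin{equation}\label{e.order}
f_1(t,\theta,\mu_1)\ge f_2(t,\theta,\mu_2)\qquad\text{for all }t,\ \theta\text{ and }\mu_1\ge\mu_2.
\end{equation}
Suppose also that there is a bounded predictable $L^2_\nu$-valued process $\eta\ge-1$ such that, $dt\otimes d\mathbb P$-a.e.,
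\begin{equation}\label{e.jump}
f_2(t,Y_2,Z_2,K_1,\ov Y_2)-f_2(t,Y_2,Z_2,K_2,\ov Y_2)\ge\langle\eta,K_1-K_2\rangle .
\end{equation}
Then, almost surely, $Y_1(t)\ge Y_2(t)$ for all $t\in[0,T]$.
\end{theorem}

\begin{proof}
Let $(\wt Y,\wt Z,\wt K)=\Theta_1-\Theta_2$ and $m=(\ov Y_2-\ov Y_1)^+$. Then $m$ is a bounded deterministic function and $\ov Y_1+m\ge\ov Y_2$. The Lipschitz bound, \eqref{e.order} and \eqref{e.jump} give
\begin{align*}
f_1(s,\Theta_1,\ov Y_1)&\ge f_1(s,\Theta_1,\ov Y_1+m)-Cm\ \ge\ f_2(s,\Theta_1,\ov Y_2)-Cm\\
&\ge f_2(s,\Theta_2,\ov Y_2)-C|\wt Y|-C|\wt Z|+\langle\eta,\wt K\rangle-Cm .
\end{align*}
Put $a(s)=-C\operatorname{sgn}\wt Y(s-)$ and $b(s)=-C\operatorname{sgn}\wt Z(s)$. The driver of $(\wt Y,\wt Z,\wt K)$ is then $a\wt Y+b\wt Z+\langle\eta,\wt K\rangle+h$, where $h\in\G$ and $h\ge-Cm$ a.e.

Since $\eta\ge-1$, the Dol\'eans-Dade exponential in $\Gamma$ is a nonnegative local martingale, and hence a supermartingale. Thus $\Gamma\ge0$ and $\E^{\F_t}[\Gamma(t,s)]\le e^{CT}$. Lemma \ref{l.dual} yields
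\begin{equation}\label{e.low}
\wt Y(t)=\E^{\F_t}\Big[\Gamma(t,T)(\xi_1-\xi_2)+\int_t^T\Gamma(t,s)h(s)\,ds\Big]\ge-Ce^{CT}\int_t^Tm(s)\,ds .
\end{equation}
Taking expectations gives $m(t)\le Ce^{CT}\int_t^Tm(s)\,ds$, so $m=0$ by Gronwall's lemma. Now \eqref{e.low} gives $\wt Y(t)\ge0$ a.s.\ for each $t$, and right continuity finishes the proof.
\end{proof}

\begin{remark}
In \cite[Theorem 4.4]{AHO}, the inequality \eqref{e.jump} is imposed for all $y,z,k_1,k_2$, and then $|\eta|_\nu\le C$ follows from the Lipschitz bound. No lower bound on $\eta$ is stated there, but the proof uses Royer's theorem \cite{R}, which requires one.

The bound cannot be dropped, as the following example of the kind given in \cite{BBP} shows. Let $\nu$ be the unit mass at $1$, and let $f_1=f_2=-2k(1)$, $\xi_1=N([0,T]\times\{1\})$ and $\xi_2=0$. Then $Y_2=0$ and $Y_1(t)=N([0,t]\times\{1\})-(T-t)$, so $Y_1(0)<Y_2(0)$.
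\end{remark}

\begin{thebibliography}{99}

\bibitem{AHO} N. Agram, Y. Hu and B. \O ksendal, \emph{Mean-field backward stochastic differential equations and applications}, arXiv:1801.03349, version dated 12 February 2019.

\bibitem{Ap} D. Applebaum, \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed., Cambridge University Press, 2009.

\bibitem{BBP} G. Barles, R. Buckdahn and E. Pardoux, \emph{Backward stochastic differential equations and integral-partial differential equations}, Stochastics Stochastics Rep. 60 (1997), 57--83.

\bibitem{Bie} A. Bielecki, \emph{Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires}, Bull. Acad. Polon. Sci. Cl. III 4 (1956), 261--264.

\bibitem{Bi} J.-M. Bismut, \emph{Conjugate convex functions in optimal stochastic control}, J. Math. Anal. Appl. 44 (1973), 384--404.

\bibitem{BLP} R. Buckdahn, J. Li and S. Peng, \emph{Mean-field backward stochastic differential equations and related partial differential equations}, Stochastic Process. Appl. 119 (2009), 3133--3154.

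\bibitem{CD} R. Carmona and F. Delarue, \emph{Forward-backward stochastic differential equations and controlled McKean--Vlasov dynamics}, Ann. Probab. 43 (2015), 2647--2700.

\bibitem{CN} P. Cheridito and K. Nam, \emph{BSE's, BSDE's and fixed-point problems}, Ann. Probab. 45 (2017), 3795--3828. Numbering as in arXiv:1410.1247.

\bibitem{DE} D. Duffie and L. G. Epstein, \emph{Stochastic differential utility}, Econometrica 60 (1992), 353--394.

\bibitem{EH} N. El Karoui and S.-J. Huang, \emph{A general result of existence and uniqueness of backward stochastic differential equations}, in: Backward Stochastic Differential Equations, Pitman Res. Notes Math. Ser. 364, Longman, 1997, 27--36.

\bibitem{EPQ} N. El Karoui, S. Peng and M.-C. Quenez, \emph{Backward stochastic differential equations in finance}, Math. Finance 7 (1997), 1--71.

\bibitem{Hao} T. Hao, \emph{Anticipated mean-field backward stochastic differential equations with jumps}, arXiv:1811.04359.

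\bibitem{LLQ} G. Liang, T. Lyons and Z. Qian, \emph{Backward stochastic dynamics on a filtered probability space}, Ann. Probab. 39 (2011), 1422--1448.

\bibitem{PPS} A. Papapantoleon, D. Possama\"i and A. Saplaouras, \emph{Existence and uniqueness results for BSDEs with jumps: the whole nine yards}, Electron. J. Probab. 23 (2018); arXiv:1607.04214.

\bibitem{PST} A. Papapantoleon, A. Saplaouras and S. Theodorakopoulos, \emph{Existence, uniqueness and propagation of chaos for general McKean--Vlasov and mean-field BSDEs}, arXiv:2408.13758.

\bibitem{PP} E. Pardoux and S. Peng, \emph{Adapted solution of a backward stochastic differential equation}, Systems Control Lett. 14 (1990), 55--61.

\bibitem{PR} D. Possama\"i and M. Rodrigues, \emph{Reflections on BSDEs}, arXiv:2306.14615.

\bibitem{Pr} P. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2004.

\bibitem{QS} M.-C. Quenez and A. Sulem, \emph{BSDEs with jumps, optimization and applications to dynamic risk measures}, Stochastic Process. Appl. 123 (2013), 3328--3357.

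\bibitem{R} M. Royer, \emph{Backward stochastic differential equations with jumps and related non-linear expectations}, Stochastic Process. Appl. 116 (2006), 1358--1376.

\bibitem{TL} S. Tang and X. Li, \emph{Necessary conditions for optimal control of stochastic systems with random jumps}, SIAM J. Control Optim. 32 (1994), 1447--1475.

\end{thebibliography}

\end{document}
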